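# OPTIMAL LOWER PREDICTIVE BOUNDS FOR GENERAL RIGHT-CENSORED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how informative a lower predictive bound (LPB) on a survival time can be when its validity may rest only on conditionally independent censoring and on regressions of fully observed labels. The regressions may be known exactly or up to error bars. For every choice of labels, we characterize the largest average LPB that a valid procedure can achieve at each data distribution, and we construct one finite-sample valid procedure that approaches this value at all distributions. When the label is the event indicator, we find the least favorable survival time in closed form. It shows that the oracle fused calibration of Davidov et al. (2025) cannot be improved with their information, and it gives the optimal replacement when their weights are inexact. Finally, we optimize over the labels. At every continuous distribution satisfying positivity, the unavoidable overcoverage with $K$ labels is asymptotic to an explicit constant divided by $K$. The constant is governed by the Hellinger affinity of the survival and censoring hazards.

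## 1 INTRODUCTION

A subject with covariates $X\in\mathbb R^d$ has a survival time $T$ and a censoring time $C$. Both take values in $[0,\infty]$, and the follow-up time $\tilde T=\min(T,C)$ is finite. What can be promised about $T$ depends on what is recorded.

**Type-I right censoring**: The record is $(X,\tilde T,C)$.

**General right censoring**: The record is $(X,\tilde T,e)$, where $e=\mathbb I\{T<C\}$.

We study the second scheme. The calibration set $\mathcal D$ consists of $n$ i.i.d. records, and anything fitted on separate training data is treated as fixed. We make the standard assumption.

**Assumption 1.1** (Conditionally independent censoring)**.** $C\perp T\mid X$.

### 1.1 THE NEED FOR AN OPTIMALITY THEORY

Assumption 1.1 alone is of no help in calibration. With continuous covariates, an LPB that is valid under this assumption must also be valid for $\tilde T$ (Candès et al., 2023, Theorem 1). Any better method has to trust some fitted model.

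Davidov et al. (2025) proposed to trust a classifier for $e$. This is attractive because $e$ is recorded for everyone. Their fused method remains conservative even with a perfect classifier, yet it performs well, and they leave the explanation to future work. Their approach raises three questions. What is the best use of a given classifier? Is fused calibration that best use? Could other classifiers remove the conservativeness?

To state these questions precisely, let *side information* be a triple $\Phi=(\phi,\underline m,\overline m)$ of measurable maps into $[0,1]^K$. The coordinates of $Y=\phi(X,\tilde T,e)$ are $K$ fully observed *labels*, and $\Phi$ asserts that, coordinatewise,
$$\underline m(X)\le \mathbb E[Y\mid X]\le \overline m(X).\tag{1}$$
The information is *exact* if $\underline m=\overline m$. Let $\mathcal P_\Phi$ be the set of laws of $(X,T,C)$ that satisfy Assumption 1.1 and (1), and under which $X$ has no atoms. The last condition holds as soon as one covariate is continuous.

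An LPB is a measurable function $L(x)$ with values in $[0,t_{\max}]$, for a fixed finite horizon $t_{\max}$. It may also use an independent uniform variable drawn at test time, which we suppress.

**Definition 1.1.** *Fix $\alpha,\delta\in(0,1)$. A possibly randomized procedure $\mathcal D\mapsto\hat L$ is $\Phi$-valid if, under every $P\in\mathcal P_\Phi$, the inequality*
$$\mathbb P(T<\hat L(X)\mid\mathcal D)\le\alpha$$
*holds with probability at least $1-\delta$. Here $(X,T)$ is a new subject, and the procedure's random seed is counted as part of $\mathcal D$.*

We measure informativeness by the average bound $\mathbb E[\hat L(X)\mid\mathcal D]$.

### 1.2 OUR CONTRIBUTIONS

We answer the three questions at each individual distribution $P$. The impossibility statements apply to all procedures and all sample sizes.

1. **The optimum for any side information** (Theorem 3.1). We characterize the best achievable average LPB. A single $\Phi$-valid procedure approaches it under every $P\in\mathcal P_\Phi$.
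2. **The event classifier** (Theorem 3.2). A procedure is valid if and only if it covers one explicit survival time $T^\dagger$. With exact weights, the miscoverage of $T^\dagger$ is the oracle fused miscoverage. With inexact weights, the optimal method fuses three estimators.
3. **The best $K$ labels** (Theorem 3.3). Even if the labels are designed with full knowledge of $P$, the least possible overcoverage of a bound $L$ is
$$\frac1{2K}\,\mathbb E\Big[S(L(X)\mid X)\Big(\int_0^{L(X)}\sqrt{\lambda_T(t\mid X)\lambda_C(t\mid X)}\,dt\Big)^2\Big]+o(1/K).$$
Here $S$ is the survival function and $\lambda_T,\lambda_C$ are the hazards. No smoothness is needed.

## 2 BACKGROUND AND RELATED WORK

Conditionally on $X=x$, write
$$S(t)=\mathbb P(T\ge t),\quad y(t)=\mathbb P(\tilde T\ge t),\quad \pi=\mathbb P(e=1),$$
$$a(t)=\mathbb P(\tilde T<t,\,e=1),\qquad b(t)=\mathbb P(\tilde T<t,\,e=0).$$
We display $x$ only when needed.

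### 2.1 NAIVE, FOCUSED AND FUSED CALIBRATION

The naive and focused methods rest, respectively, on
$$1-S(t)\le a(t)+b(t)\qquad\text{and}\qquad 1-S(t)\le a(t)/\pi.\tag{2}$$
The first inequality follows from $\tilde T\le T$. The second is Lemma B.1 of Davidov et al. (2025). It holds because $\mathbb I\{T<t\}$ and $\mathbb P(C>T\mid T)$ are both nonincreasing in $T$, and so have nonnegative covariance.

Fused calibration chooses between the two bounds separately at each $x$. With oracle weights and the oracle choice, its miscoverage estimator converges to
$$\alpha_{\rm fused}(L)=\mathbb E\min\Big\{a(L(X)\mid X)+b(L(X)\mid X),\ \frac{a(L(X)\mid X)}{\pi(X)}\Big\}.$$

### 2.2 OTHER APPROACHES AND BORROWED TOOLS

For type-I data, the regression of the single label $\mathbb I\{C\ge L(X)\}$ yields an unbiased miscoverage estimator under positivity (Gui et al., 2024). Theorem 3.3 shows that no finite set of labels can do this for general right-censored data when the two hazards overlap.

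Other methods for general censoring rely on an entire conditional censoring or survival curve (Sesia & Svetnik, 2025; Farina et al., 2025; Si & Qiu, 2025). So do recent extensions to competing risks and life histories (Yang & Zhao, 2026; Mao, 2026). These works analyze particular procedures. To our knowledge, the only earlier limit on all distribution-free valid survival LPBs is the theorem of Candès et al. (2023), which is the case of no labels.

We use several known ideas:

- Hiding a latent variable inside a continuous covariate is familiar from Barber (2020) and Shah & Peters (2020).
- Representing an observed law by independent latent times goes back to Tsiatis (1975).
- Our duality argument resembles concavification in Bayesian persuasion (Kamenica & Gentzkow, 2011). Ji et al. (2023) use dual bounds that stay valid when a working model is wrong.
- Calibrating by testing candidates follows Angelopoulos et al. (2021). Jin et al. (2023) consider conformal weights known only up to bounds.
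- The sparsity of extreme points of moment sets is classical (Winkler, 1988).

## 3 PROPOSED METHODS

### 3.1 CALIBRATION WITH CERTIFICATES

Call a law of $(T,C)$ *admissible at $x$* if $T\perp C$, $\tilde T<\infty$, and $\underline m(x)\le\mathbb E\phi(x,\tilde T,e)\le\overline m(x)$. A bounded measurable function $h$ is a *certificate* for $L$ if, for every $x$ and every law admissible at $x$,
$$\mathbb P(T<L(x))\le\mathbb E\,h(x,\tilde T,e).\tag{3}$$
This condition is pointwise in $x$. Certificates can therefore be fused: any measurable rule that selects one of finitely many certificates at each $x$ produces another certificate.

**Algorithm 1** (Calibration with certificates)

**Input:** $\alpha,\delta,\mathcal D$, and pairs $(L_k,h_k)_{k\le N}$ such that $h_k$ certifies $L_k$.

1. Accept every $k$ for which
$$\frac1n\sum_{i=1}^n h_k(X_i,\tilde T_i,e_i)+(\sup h_k-\inf h_k)\sqrt{\frac{\log(N/\delta)}{2n}}\le\alpha .$$
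2. Return the accepted $L_k$ with the largest value of $n^{-1}\sum_i\mathbb E[L_k(X_i)\mid X_i]$. If none is accepted, return $0$.

**Proposition 3.1.** *Algorithm 1 is $\Phi$-valid for every $n$. If it is run on the first $N=n$ pairs of a fixed list, and $\mathbb E_Ph_k<\alpha$ for some $k$, then $\mathbb E[\hat L(X)\mid\mathcal D]\ge\mathbb EL_k(X)-o_P(1)$.*

### 3.2 EVENT AND AT-RISK CERTIFICATES

*Event information* consists of the label $Y=e$ with bounds $\underline\pi(x)\le\pi(x)\le\overline\pi(x)$, where $\inf_x\underline\pi(x)>0$. For a non-randomized $L$, consider
$$\mathbb I\{\tilde T<L(x)\},\qquad \frac{e\,\mathbb I\{\tilde T<L(x)\}}{\underline\pi(x)},\qquad 1-\frac{e\,\mathbb I\{\tilde T\ge L(x)\}}{\overline\pi(x)}.\tag{4}$$
The first two correspond to the naive and focused methods. The third counts the observed events that the bound covers. It has the same conditional mean as the second when the information is exact.

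*At-risk information* uses knots $0=t_0(x)\le\dots\le t_K(x)$ and labels $Y_j=\mathbb I\{\tilde T\ge t_j(X)\}$, with $\inf_{x,j}\underline m_j(x)>0$. For a non-randomized $L\le t_K$, set
$$D_j=\mathbb I\{e=1,\ t_{j-1}\le\tilde T<\min(t_j,L)\}.$$
Let $\hat a_j(x)\in[0,1]$ be any guess of $\mathbb E[D_j\mid X=x]$, and define
$$h=1-\hat S+\hat S\sum_{j=1}^K\frac{D_j-\hat a_j}{\underline m_j+\hat a_j},\qquad \hat S=\prod_{j=1}^K\frac{\underline m_j}{\underline m_j+\hat a_j}.\tag{5}$$
The product $\hat S$ is a life-table estimate that places all censoring at the start of each interval. The linear term corrects for errors in the guesses.

**Proposition 3.2.** *Under event information, each function in (4) certifies $L$. Under at-risk information, (5) certifies $L$ for every choice of the $\hat a_j$.*

Both propositions are proved in Appendix A.

### 3.3 THEORETICAL GUARANTEES

The obstacle to calibration is heterogeneity that neither the data nor the side information can reveal.

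**Definition 3.1.** *Let $P\in\mathcal P_\Phi$, let $X\sim P_X$, and let $U$ be an independent uniform variable. Draw $(T^*,C^*)$ from a kernel $R_{X,U}$ that is almost surely admissible at $X$. We call $T^*$ a shadow time of $P$ if the record $(X,\min(T^*,C^*),\mathbb I\{T^*<C^*\})$ has the same law as the record under $P$. Set*
$$\alpha_\Phi(L)=\sup_{T^*}\mathbb P(T^*<L(X)),\qquad V_\Phi(P)=\sup\{\mathbb EL(X):\alpha_\Phi(L)\le\alpha\}.$$

The true $T$ is a shadow time. Averaging (3) over $(X,U)$ shows that every certificate $h$ for $L$ satisfies
$$\mathbb P(T<L(X))\le\alpha_\Phi(L)\le\mathbb E_Ph.\tag{6}$$
Our first theorem says that shadow times are the only obstacle, and that calibrating with certificates loses nothing.

**Theorem 3.1** (Optimal calibration with any side information)**.** *Fix $\Phi,\alpha,\delta$.*

*(a) For every $n$, every $\Phi$-valid procedure and every $P\in\mathcal P_\Phi$, with probability at least $1-\delta$,*
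$$\mathbb E[\hat L(X)\mid\mathcal D]\le V_\Phi(P).$$

*(b) There is a list of pairs $(L_k,h_k)$, depending only on $\Phi$ and $t_{\max}$, such that Algorithm 1 with $N=n$ is $\Phi$-valid for every $n$ and, under every $P\in\mathcal P_\Phi$,*
$$\mathbb E[\hat L(X)\mid\mathcal D]\ge V_\Phi(P)-o_P(1).$$

The proof is in Appendices B and C. For event information, one shadow time is least favorable for all bounds at once.

**Theorem 3.2** (The limit of an event classifier)**.** *Let $\Phi$ be event information. Every $P\in\mathcal P_\Phi$ has a shadow time $T^\dagger$ with*
$$\mathbb P(T^\dagger<t\mid X)=\min\Big\{a(t)+b(t),\ \frac{a(t)}{\underline\pi},\ 1-\frac{\pi-a(t)}{\overline\pi}\Big\},\tag{7}$$
*and $\alpha_\Phi(L)=\mathbb P(T^\dagger<L(X))$ for all $L$. A procedure is $\Phi$-valid if and only if, under every $P\in\mathcal P_\Phi$, it satisfies $\mathbb P(T^\dagger<\hat L(X)\mid\mathcal D)\le\alpha$ with probability at least $1-\delta$. If the information is exact, then $\alpha_\Phi=\alpha_{\rm fused}$.*

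The proof is in Appendix D. The terms in (7) are the conditional means of the functions in (4), so fusing those three certificates attains the limit.

The conservativeness of oracle fused calibration is thus a property of the label $e$. It can be severe. When $e\perp\tilde T\mid X$, as under proportional survival and censoring hazards (Koziol & Green, 1976), $T^\dagger$ has the conditional law of $\tilde T$. Even a perfect event classifier then allows no improvement over the naive method.

We next choose the labels as well as possible.

**Assumption 3.1.** *Almost surely, $\tilde T\mid X$ has no atoms in $[0,t_{\max})$, and $y(t_{\max}\mid X)\ge y_0$ for a constant $y_0>0$.*

Let $\theta(s\mid x)=\mathbb P(e=1\mid\tilde T=s,X=x)$, and define
$$H(t\mid x)=\int_{[0,t)}\frac{\sqrt{\theta(s\mid x)(1-\theta(s\mid x))}}{y(s\mid x)}\,\mathbb P(\tilde T\in ds\mid X=x),$$
$$\mathcal H(L)=\tfrac12\,\mathbb E\big[S(L(X)\mid X)\,H(L(X)\mid X)^2\big].$$
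When hazard rates exist, $H(t)=\int_0^t\sqrt{\lambda_T\lambda_C}\,ds$.

**Theorem 3.3** (The limit of any $K$ labels)**.** *Let $P$ satisfy Assumptions 1.1 and 3.1, with $X$ atomless. Let $\Phi$ range over all side information with $K$ labels for which $P\in\mathcal P_\Phi$.*

*(a) There are numbers $\epsilon_K\to0$, depending only on $P$ and $t_{\max}$, such that for every such $\Phi$, every $n$ and every $\Phi$-valid procedure, with probability at least $1-\delta$,*
$$\mathbb P(T\ge\hat L(X)\mid\mathcal D)\ \ge\ 1-\alpha+\frac{\mathcal H(\hat L)-\epsilon_K}{K}.$$

*(b) For every non-randomized $L$,*
$$\inf_\Phi\alpha_\Phi(L)=\mathbb P(T<L(X))+\frac{\mathcal H(L)}K+o(1/K).$$
*Exact at-risk information and the certificate (5) attain this expansion.*

The proof is in Appendix E.

## 4 A WORKED EXAMPLE

Take exact at-risk information with one knot $t_1=L$ and the correct guess $\hat a_1=a(L)$. The conditional mean of (5) is $a/(1-b)$, evaluated at $L$. Since $a+b\le1$ and $\pi\le1-b$,
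$$\frac a{1-b}\le\min\Big\{a+b,\frac a\pi\Big\}.$$
For a given bound, one at-risk classifier is therefore at least as useful as the event classifier.

To see the size of the difference, let $T$ and $C$ be exponential with rates $1$ and $4$, independent of each other and of $X$. Let $L$ be the true $10\%$ quantile of $T$. Then $y(L)=0.9^5$ and $\mathcal H(L)\approx0.0200$. The naive and oracle fused miscoverages both equal $1-0.9^5\approx0.4095$. With $K$ equally spaced knots, (5) has mean $1-(0.8+0.2\cdot0.9^{-5/K})^{-K}$.

| $K$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Miscoverage certified by (5) | 0.1218 | 0.1105 | 0.1041 | 0.1020 |
| $0.1+\mathcal H(L)/K$ | 0.1200 | 0.1100 | 0.1040 | 0.1020 |

These entries are evaluations of closed-form expressions. We report no experiments.

## 5 DISCUSSION

Fused calibration makes optimal use of an exact event classifier, so further gains require different information. A few at-risk labels can remove most of the conservativeness, but no finite number of labels removes all of it when the hazards overlap.

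The proof of Theorem 3.3(a) uses only conditional integrability of the labels. It therefore covers the information that a $K$-output model has zero conditional mean loss gradient, whatever the loss.

Our results have limitations. The list in Theorem 3.1(b) establishes attainability, but we give no convergence rate or efficient implementation for it. The certificates (4) and (5) are easy to compute, although their best selectors, knots and guesses depend on $P$. Errors in those choices affect only informativeness, while errors in (1) can affect validity. Finally, smoothness of the whole conditional law in $x$ would be additional information, which our impossibility statements do not cover.

## A PROOFS FOR CERTIFICATES

*Proof of Proposition 3.1.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every accepted $k$ has $\mathbb E_Ph_k\le\alpha$. Validity follows from (6).

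A fixed $k$ with $\mathbb E_Ph_k<\alpha$ is accepted with probability tending to one. By Hoeffding's inequality again, the $n$ averages in step 2 are simultaneously within $O_P(\sqrt{\log n/n})$ of their means. This proves the second claim. $\square$

*Proof of Proposition 3.2.* Fix $x$ and an admissible law, and compute all quantities under that law. For event information, use (2) together with
$$\frac a\pi\le\frac a{\underline\pi},\qquad \frac a\pi=1-\frac{\pi-a}\pi\le1-\frac{\pi-a}{\overline\pi}.$$

For at-risk information, let $s_j=\min(t_j,L)$, $a_j=\mathbb ED_j$ and $G(t)=\mathbb P(C\ge t)$. Independence gives
$$a_j\ge\big(S(s_{j-1})-S(s_j)\big)G(s_j),\qquad 0<\underline m_j\le S(s_j)G(s_j).$$
Hence $1+a_j/\underline m_j\ge S(s_{j-1})/S(s_j)$. Multiplying over $j$ gives
$$S(L)\ge\prod_j\frac{\underline m_j}{\underline m_j+a_j}.$$
The product is log-convex, hence convex, in $(a_j)$. It is therefore at least its tangent plane at $(\hat a_j)$, whose value is $1-\mathbb Eh$. $\square$

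## B VALID PROCEDURES COVER EVERY SHADOW TIME

**Lemma B.1.** *Let $T^*$ be a shadow time of $P\in\mathcal P_\Phi$. Under $P$, every $\Phi$-valid procedure satisfies $\mathbb P(T^*<\hat L(X)\mid\mathcal D)\le\alpha$ with probability at least $1-\delta$.*

*Proof.* Partition $\mathbb R^d$ into sets $B_1,\dots,B_J$ of $P_X$-mass $1/J$. Draw i.i.d. uniforms $\omega=(U_1,\dots,U_J)$. Let $P_\omega$ have covariate law $P_X$ and conditional law $R_{x,U_k}$ for $x\in B_k$. By Fubini's theorem, $P_\omega\in\mathcal P_\Phi$ almost surely. The miscoverage of $L$ under $P_\omega$ is
$$\rho_\omega(L)=\sum_k\int_{B_k}R_{x,U_k}(T<L(x))\,dP_X(x).$$
Each summand lies in $[0,1/J]$. For fixed $L$, the mean of $\rho_\omega(L)$ is $\rho^*(L)=\mathbb P(T^*<L(X))$.

Now draw $\mathcal D$ from $P_\omega$. Validity gives $\mathbb P(\rho_\omega(\hat L)>\alpha)\le\delta$.

Condition on $\mathcal D$ and on the $U_k$ of the at most $n$ occupied sets. The remaining $U_k$ are still i.i.d. uniform. Thus $\rho_\omega(\hat L)$ has conditional mean within $n/J$ of $\rho^*(\hat L)$, and conditional variance at most $1/J$.

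When the covariates fall in distinct sets, the records use independent uniforms and have the same conditional law as under $P$. So the law of $\mathcal D$ is within $n^2/J$ in total variation of its law under $P$. For every $\varepsilon>0$, Markov's inequality now gives
$$\mathbb P_{\mathcal D\sim P}\big(\rho^*(\hat L)>\alpha+\varepsilon\big)\le\delta+\frac{n^2}J+\frac{n/J+J^{-1/2}}\varepsilon .$$
Let $J\to\infty$ and then $\varepsilon\downarrow0$. $\square$

## C PROOF OF THEOREM 3.1

### C.1 A LEMMA ON TIES

Weak limits of admissible laws can record a tie $T=C$ as an event. The next lemma shows that this creates no new obstacle.

**Lemma C.1.** *Let $T\perp C$ with $\min(T,C)<\infty$. Let $e$ be any binary variable equal to $1$ on $\{T<C\}$ and to $0$ on $\{T>C\}$. There are independent $T',C'$ such that $(\min(T',C'),\mathbb I\{T'<C'\})$ has the law of $(\min(T,C),e)$, and $T'$ is stochastically no larger than $T$.*

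*Proof.* At a common atom $t$ of $T$ and $C$, let $h_T,h_C$ be their discrete hazards and let $r=\mathbb P(e=1\mid T=C=t)$. If $r>0$, replace these hazards by
$$h_C'=h_C(1-rh_T),\qquad 1-h_T'=\frac{(1-h_T)(1-h_C)}{1-h'_C}.$$
Leave the rest of both hazard measures unchanged. Let $T',C'$ be independent with the resulting product-limit laws, placing any leftover mass at $\infty$.

Since $h'_C\le h_C$, we have $h_T\le h_T'\le1$, which gives the stochastic order. The product of the two survival functions is unchanged, so the law of the minimum is unchanged. At each modified atom, the new probability of a censored record is $y(t)h_C'$. This equals the original probability $y(t)h_C(1-rh_T)$. The sub-distribution of censored records is also unchanged elsewhere. $\square$

### C.2 CONSTRUCTION OF THE LIST

Embed the covariates in a compact cube by the injective map
$$x\mapsto\bar x=(\arctan x,\underline m(x),\overline m(x)),$$
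with $\arctan$ applied coordinatewise. Then $Z=(\bar X,\tilde T,e,Y)$ lies in a compact product space $\mathcal Z$, whose time coordinate ranges over $[0,\infty]$.

Let $\Sigma$ be the set of pairs $\sigma=(\bar x,\nu)$, where $\bar x$ is any point of the cube and $\nu$ is a law of $(T,C,e,Y)$ on $[0,\infty]^2\times\{0,1\}\times[0,1]^K$ such that:

- $T\perp C$;
- $\nu(T<C,e=0)=\nu(T>C,e=1)=0$;
- $\mathbb E_\nu Y$ lies between the last two components of $\bar x$.

These conditions are closed under weak convergence. For the second one, this is because the two events are open. So $\Sigma$ is compact. Let $Q_\sigma$ be the law of $(\bar x,\min(T,C),e,Y)$ under $\nu$. It is continuous in $\sigma$.

Fix a grid $\{0,\eta,2\eta,\dots,t_{\max}\}$, where $t_{\max}/\eta$ is an integer. Let $\lambda$ be a continuous map from the cube to probability vectors on the grid. Let $L_\lambda(x)$ be the randomized bound that equals $q$ with probability $\lambda_q(\bar x)$. For $g\in C(\mathcal Z)$, define
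$$r_\lambda(\sigma)=\sum_{q>0}\lambda_q(\bar x)\,\nu(T\le q),\qquad c(\lambda,g)=\max_{\sigma\in\Sigma}\{r_\lambda(\sigma)-Q_\sigma g\},$$
where $Q_\sigma g=\int g\,dQ_\sigma$. The maximum exists because $r_\lambda$ is upper semicontinuous.

Every law admissible at $x$ gives a point $\sigma\in\Sigma$ with $\mathbb P(T<L_\lambda(x))\le r_\lambda(\sigma)$. Hence $h=g(Z)+c(\lambda,g)$ certifies $L_\lambda$.

For each grid, take a countable set of pairs $(\lambda,g)$ that is dense in the uniform norm. Our list enumerates the resulting pairs $(L_\lambda,h)$ over all grids.

### C.3 DUALITY

Fix $P\in\mathcal P_\Phi$, let $Q$ be the law of $Z$, and put
$$V^+=\inf_{T^*}\ \sup\{\mathbb EL(X):\mathbb P(T^*<L(X))\le\alpha\}.$$
Clearly $V_\Phi(P)\le V^+$. Apply Lemma B.1 to shadow times approaching the infimum. By continuity of probability, every $\Phi$-valid procedure satisfies
$$\mathbb E[\hat L(X)\mid\mathcal D]\le V^+\quad\text{with probability at least }1-\delta.\tag{8}$$

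**Claim.** *For every $v<V^+$, some listed pair has $\mathbb E_Ph<\alpha$ and $\mathbb EL(X)>v$.*

By (6), the claim implies $V_\Phi(P)=V^+$. Part (a) is then (8), and part (b) follows from Proposition 3.1. To prove the claim, fix a grid with $v+\eta<V^+$.

**Step 1.** *If a probability measure $\Pi$ on $\Sigma$ satisfies $\int Q_\sigma\,d\Pi=Q$, then some $\lambda$ has $\int r_\lambda\,d\Pi<\alpha$ and $\mathbb EL_\lambda(X)>v$.*

The first marginal of $\Pi$ is the law of $\bar X$. So $\Pi$ is the law of $(\bar X,\nu_{X,U})$ for a measurable family $\nu_{x,u}$ and an independent uniform $U$. Under $Q$ we have $\tilde T<\infty$ and $Y=\phi(X,\tilde T,e)$. The same therefore holds under $\nu_{x,u}$ for almost every $(x,u)$.

Lemma C.1 replaces $\nu_{x,u}$ by a law admissible at $x$, with the same law of $(\tilde T,e)$ and a stochastically no larger survival time. These requirements are Borel conditions. A Borel relation between standard Borel spaces has a universally measurable selection on its domain (Kechris, 1995, Theorem 18.1), so the replacement can be chosen measurably off a null set. It defines a shadow time $T^*$.

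By the definition of $V^+$, some $L$ has $\mathbb P(T^*<L(X))\le\alpha$ and $\mathbb EL(X)>v+\eta$. The stochastic order gives $\mathbb E\,\nu_{X,U}(T<L(X))\le\alpha$.

Round each positive value of $L$ to the largest grid point strictly below it. This yields a measurable $\lambda$ with $\int r_\lambda\,d\Pi\le\alpha$ and $\mathbb EL_\lambda(X)>v$. Moving a small fraction of the mass to $0$ makes the first inequality strict. Both quantities are continuous in $\lambda$ for the $L^1(P_{\bar X})$ norm, so we may take $\lambda$ continuous.

**Step 2.** For a sub-probability measure $\Pi$ on $\Sigma$ with total mass $|\Pi|$, set
$$f(\Pi;\lambda,g)=\int\big[\alpha-r_\lambda(\sigma)+Q_\sigma g-Qg\big]\,d\Pi+(1-|\Pi|)\big(\mathbb EL_\lambda(X)-v\big).$$
Then $\sup_{\lambda,g}f>0$ for every $\Pi$:

- If $\int Q_\sigma\,d\Pi\ne|\Pi|Q$, scale a function $g$ that separates the two measures.
- If $\Pi=0$, take $L_\lambda=t_{\max}$.
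- Otherwise, apply Step 1 to $\Pi/|\Pi|$.

The sub-probability measures form a compact convex set, on which $f$ is affine and lower semicontinuous. The pairs $(\lambda,g)$ form a convex set, on which $f$ is affine and continuous. Under these conditions, the minimax theorem of Sion (1958) gives
$$\sup_{\lambda,g}\min_\Pi f=\min_\Pi\sup_{\lambda,g}f>0.$$
Choose $(\lambda,g)$ with $\min_\Pi f>0$. Taking $\Pi=0$ gives $\mathbb EL_\lambda(X)>v$. Taking point masses gives $Qg+c(\lambda,g)<\alpha$. Both strict inequalities persist under small uniform perturbations of $(\lambda,g)$, so they hold for a listed pair. $\square$

## D PROOF OF THEOREM 3.2

**Upper bound.** Apply the certificates (4) with $L\equiv t$ to $R_{x,u}$, and average over $u$. This shows that, for every shadow time, $\mathbb P(T^*<t\mid X)$ is at most the right side of (7).

**Construction.** Fix $x$. Choose $w\in[0,1]$ with $w\underline\pi+(1-w)\overline\pi=\pi$, taking $w=1$ if the two bounds agree. Let $p(u)=\underline\pi$ for $u<w$ and $p(u)=\overline\pi$ otherwise. Then
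$$g(u):=\int_0^up=\max\{\underline\pi u,\ \pi-\overline\pi(1-u)\}$$
is an increasing bijection from $[0,1]$ to $[0,\pi]$. Match early events with early censorings by setting
$$t_u=\inf\{t:a(t)>g(u)\},\qquad c_u=\inf\{t:b(t)>u-g(u)\}.$$
By left continuity, $t_u<t$ if and only if $g(u)<a(t)$. Likewise, $c_u<t$ if and only if $u-g(u)<b(t)$.

For $u<1$, define $R_{x,u}$ as follows.

- If $c_u\le t_u$, let $T=t_u$. Let $C=t_u+1$ with probability $p(u)$, and $C=c_u$ otherwise.
- If $t_u<c_u$, let $C=c_u$. Let $T=t_u$ with probability $p(u)$, and $T=c_u$ otherwise.

In each case one variable is constant, so $T\perp C$. The pair $(\tilde T,e)$ equals $(t_u,1)$ with probability $p(u)\in[\underline\pi,\overline\pi]$, and $(c_u,0)$ otherwise. Hence the law is admissible. Moreover,
$$\int_0^1p(u)\,\mathbb I\{g(u)<a(t)\}\,du=a(t),\qquad \int_0^1(1-p(u))\,\mathbb I\{u-g(u)<b(t)\}\,du=b(t).$$
So the kernel defines a shadow time $T^\dagger$.

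Given $u$, this time has the law of a variable equal to $t_u$ with probability $p(u)$ and to $\max(t_u,c_u)$ otherwise. With $u_1=g^{-1}(a(t))$,
$$\begin{aligned}\mathbb P(T^\dagger<t\mid X=x)&=a(t)+\int_0^{u_1}(1-p(u))\,\mathbb I\{u-g(u)<b(t)\}\,du\\&=a(t)+\min\{b(t),\,u_1-a(t)\}.\end{aligned}$$
Since $u_1=\min\{a(t)/\underline\pi,\ 1-(\pi-a(t))/\overline\pi\}$, this is (7).

**Conclusion.** The two parts give $\alpha_\Phi(L)=\mathbb P(T^\dagger<L(X))$. A valid procedure covers $T^\dagger$ by Lemma B.1. A procedure that covers $T^\dagger$ is valid because $T$ is itself a shadow time. With exact information, the last two terms of (7) both equal $a(t)/\pi$, which gives $\alpha_{\rm fused}$. $\square$

## E PROOF OF THEOREM 3.3

### E.1 A CHANGE OF TIME SCALE

Fix $x$, and let $Q$ now be the conditional law of $(\tilde T,e)$. Put $v(t)=Q(\tilde T<t)$ and $\bar v=v(t_{\max})\le1-y_0$. If $\bar v=0$, we keep the original law and there is nothing to prove at this $x$.

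On $\{\tilde T<t_{\max}\}$, measure time by $s=v(\tilde T)$. By Assumption 3.1, $s$ has Lebesgue measure on $[0,\bar v)$ as its distribution, and $y(s)=1-s$. In this scale $S=\exp(-\Lambda)$, where
$$\Lambda(v)=\int_0^v\frac{\theta(s)}{1-s}\,ds,\qquad H(v)=\int_0^v\psi(s)\,ds,\qquad \psi(s)=\frac{\sqrt{\theta(s)(1-\theta(s))}}{1-s}.$$

Let $Q'\ll Q$ be a probability law that agrees with $Q$ on $\{\tilde T\ge t_{\max}\}$, and let $y'$ be its at-risk function. Take independent $T',C'$ whose cumulative hazards before $t_{\max}$ are
$$\Lambda'(v)=\int_{s<v}\frac e{y'(s)}\,dQ'\qquad\text{and}\qquad\int_{s<v}\frac{1-e}{y'(s)}\,dQ'.\tag{9}$$
Conditionally on reaching $t_{\max}$, give each variable its original conditional law. The two integrals sum to $-\log y'(v)$, so the record of $(T',C')$ has law $Q'$. The survival function of $T'$ is $\exp(-\Lambda')$.

We will use the fact that the averages of an integrable function over interval partitions converge to it in $L^1$ as the mesh tends to zero. Constants in $O(\cdot)$ depend only on $y_0$ unless indicated.

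### E.2 THE LOWER BOUND

We pair censored records with events that follow shortly afterwards. The labels cannot prevent the paired mass from concentrating on about $K$ pairs, and this concentration raises the cumulative hazard.

**Step 1: Blocks.** Let $M=\lceil K^{2/3}\rceil$. Split $[0,\bar v)$ into $M$ equal *segments*, and split each segment into $M$ equal *cells*. The cells $I_1,\dots,I_{M^2}$ have length $\ell\le M^{-2}$.

Let $\theta_j$ be the average of $\theta$ over $I_j$. Let $\vartheta(s)$ be its average over the segment containing $s$, and write $\vartheta_j$ for the value of $\vartheta$ on $I_j$.

Call $j$ *usable* if $I_j$ and $I_{j+1}$ lie in the same segment, $\theta_j<1$, and $\theta_{j+1}>0$. In that case $0<\vartheta_j<1$. For usable $j$, define the block law and its mass by
$$Q_j=(1-\vartheta_j)\,Q(\cdot\mid s\in I_j,e=0)+\vartheta_j\,Q(\cdot\mid s\in I_{j+1},e=1),$$
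$$p_j=\ell\min\Big\{\frac{1-\theta_j}{1-\vartheta_j},\ \frac{\theta_{j+1}}{\vartheta_j}\Big\}\le2\ell .$$
The blocks live on disjoint sets, and the choice of $p_j$ makes $Q^\circ=Q-\sum_jp_jQ_j$ a nonnegative measure.

**Step 2: Concentration.** Consider the vectors $p'\ge0$, indexed by usable $j$, that have the same sum as $p$ within each segment and satisfy
$$\sum_jp_j'\int\phi\,dQ_j=\sum_jp_j\int\phi\,dQ_j.$$
They form a bounded polytope defined by at most $K+M$ equations. Each vertex has at most $K+M$ nonzero coordinates, and $p$ is a convex combination of vertices.

Use $U$ to draw a vertex $p'$ with $\mathbb Ep'=p$. This can be done measurably in $x$: the vertices are among finitely many basic solutions, and we may take the mixing weights of least Euclidean norm. Set
$$Q'=Q^\circ+\sum_jp_j'Q_j.$$
Then $\mathbb EQ'=Q$, and $Q'$ has the same label means as $Q$. So (9) defines a shadow time $T^*$.

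Segment masses are preserved, so $y'=y$ at segment endpoints. Consequently,
$$\mathbb Ey'=y,\qquad |y'-y|\le1/M,\qquad y'\ge y_0,\qquad p_j'\le1/M.\tag{10}$$

**Step 3: The increase in hazard.** Fix a cell endpoint $v$. Writing $e=\vartheta+(e-\vartheta)$, split $\Lambda'(v)=\Lambda_1'+\Lambda_2'+\Lambda_3'$, where
$$\Lambda_1'=\int_{s<v}\frac\vartheta{y'}\,dQ',\qquad \Lambda_2'=\int_{s<v}\frac{e-\vartheta}{y'}\,dQ^\circ,\qquad \Lambda_3'=\sum_jp_j'\int_{s<v}\frac{e-\vartheta}{y'}\,dQ_j .$$
Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the same quantities for $p'=p$.

*First term.* Over any interval, $\int dQ'/y'$ is the decrease in $\log y'$. Full segments therefore contribute equally to $\Lambda_1'$ and $\Lambda_1$. It follows that
$$\Lambda_1'-\Lambda_1=-\vartheta_*\log\big(y'(v)/y(v)\big)$$
for a nonrandom $\vartheta_*\in[0,1]$. This is $O(1/M)$ by (10), and its mean is nonnegative by Jensen's inequality.

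*Second term.* We have
$$\frac1{y'}-\frac1y=-\frac{y'-y}{y^2}+\frac{(y'-y)^2}{y^2y'}.$$
Since $Q^\circ$ is nonrandom, (10) shows that $\Lambda_2'-\Lambda_2$ is $O(1/M)$ and has mean $O(1/M^2)$.

*Third term.* Call block $j$ *complete* if $I_{j+1}\subset[0,v)$. Let $\xi_0<\xi_1$ be times drawn from its censored part and its event part. Its contribution to $\Lambda_3'$ is
$$p_j'\,\vartheta_j(1-\vartheta_j)\,\mathbb E_\xi\Big[\frac{y'(\xi_0)-y'(\xi_1)}{y'(\xi_0)\,y'(\xi_1)}\Big].\tag{11}$$
The numerator is the $Q'$-mass between $\xi_0$ and $\xi_1$. Both parts of the block are atomless, so on average this interval contains half of each part. The numerator therefore has mean at least $p_j'/2$.

The denominator is at most $\bar y_j^2$, where $\bar y_j$ is the value of $y$ at the start of the segment. So (11) is at least
$$\tfrac12(\beta_jp_j')^2,\qquad \beta_j=\sqrt{\vartheta_j(1-\vartheta_j)}\,/\,\bar y_j .$$

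At most one block straddles $v$. Write $p'_*$ for its mass, with $p'_*=0$ if there is none. It contributes at least $-p_*'/y_0$, and $\mathbb Ep'_*\le2\ell$.

For $p'=p$, the numerator in (11) is at most $2\ell$, and the straddling block contributes at most zero. Hence $\Lambda_3\le\ell/y_0^2$.

*Combining the terms.* We obtain $\Lambda'(v)\ge\Lambda(v)+W$, where
$$W=(\Lambda_1'-\Lambda_1)+(\Lambda_2'-\Lambda_2)+\frac12\sum_{j\text{ complete}}(\beta_jp_j')^2-\frac{p_*'}{y_0}-\frac\ell{y_0^2}.$$
By (10) and $\sum_jp_j'\le1$, we have $|W|=O(1/M)$.

Put $H_K(v)=\sum_{j\text{ complete}}\beta_jp_j$. At most $K+M$ of the $p_j'$ are nonzero, so the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\sum_{j\text{ complete}}(\beta_jp_j')^2\ge\frac{H_K(v)^2}{K+M}.$$
Using $\exp(-W)\le1-W+O(W^2)$, we conclude that
$$\mathbb E\exp(-\Lambda'(v))\le S(v)\Big(1-\frac{H_K(v)^2}{2(K+M)}\Big)+O(M^{-2}).\tag{12}$$

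**Step 4: The limit.** Let $\psi_K=\beta_jp_j/\ell$ on usable cells $I_j$, and let $\psi_K=0$ elsewhere. Then $0\le\psi_K\le1/y_0$ and $H_K(v)=\int_0^{(v-\ell)_+}\psi_K$.

The step functions with values $\vartheta_j$, $\theta_j$ and $\theta_{j+1}$ on $I_j$ all converge to $\theta$ in $L^1$. For the last of these we also use continuity of translation. The final cells of the segments have total length at most $1/M$. Hence $\psi_K\to\psi$ in measure on $\{0<\theta<1\}$. Outside that set $\psi=0$, so
$$\gamma_K(x):=\int_0^{\bar v}(\psi-\psi_K)_+\to0.$$
These numbers are uniformly bounded and do not depend on the labels. Also, $H_K(v)\ge H(v)-\gamma_K(x)-O(\ell)$.

For any $t\le t_{\max}$, apply (12) at the largest cell endpoint not exceeding $v(t)$. Survival functions are nonincreasing, and $S$ and $H$ are $O(1)$-Lipschitz in $v$. Since $M/K+K/M^2=O(K^{-1/3})$, we get, uniformly in $t$,
$$K\big[\mathbb P(T^*<t\mid x)-\mathbb P(T<t\mid x)\big]\ge\tfrac12S(t\mid x)H(t\mid x)^2-O\big(\gamma_K(x)+K^{-1/3}\big).$$
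Let $\epsilon_K$ be the expectation over $X$ of the error term. Then $\epsilon_K\to0$ by bounded convergence, and for all $L$ simultaneously,
$$\mathbb P(T^*<L(X))\ge\mathbb P(T<L(X))+\frac{\mathcal H(L)-\epsilon_K}K.$$
This is the lower bound in part (b). Together with Lemma B.1, it proves part (a).

### E.3 THE UPPER BOUND

Fix a non-randomized $L$ and $\eta\in(0,1)$. At each $x$, write $S$ and $H$ for their values at $L(x)$. Split $[0,v(L(x)))$ into intervals $J_j=[v_{j-1},v_j)$, $j\le K$, of equal mass under $(\psi+\eta)\,ds$. Then
$$\int_{J_j}\psi\le\frac{H+\eta}K,\qquad |J_j|=O_\eta(1/K).$$
Use the corresponding times as knots, with $t_K=L$. Take exact information $\underline m_j=y_j:=1-v_j$ and exact guesses $\hat a_j=a_j:=\int_{J_j}\theta$.

The conditional mean of (5) is then $1-S\exp(-\sum_j\Delta_j)$, where
$$\Delta_j=\log\Big(1+\frac{a_j}{y_j}\Big)-\int_{J_j}\frac{\theta(s)}{1-s}\,ds.$$
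By (6) and $\exp(-z)\ge1-z$,
$$\alpha_\Phi(L)\le\mathbb E_Ph\le\mathbb P(T<L(X))+\mathbb E\Big[S\sum_j\Delta_j\Big].\tag{13}$$

For $s\in J_j$, put $A(s)=\int_s^{v_j}\theta$ and $B(s)=\int_s^{v_j}(1-\theta)$, so that $1-s=y_j+A(s)+B(s)$. Then
$$\Delta_j=\int_{J_j}\theta\Big[\frac1{y_j+A}-\frac1{y_j+A+B}\Big]ds\ \le\ \frac1{y_j^2}\iint_{\substack{s,s'\in J_j\\ s<s'}}\theta(s)(1-\theta(s'))\,ds\,ds'.$$
On $J_j$, let $\bar\theta$ be the average of $\theta$ and let $\bar\psi=\sqrt{\bar\theta(1-\bar\theta)}/y_j$. Replacing $\theta$ by $\bar\theta$ in the double integral gives
$$\Delta_j\le\frac12\Big(\int_{J_j}\bar\psi\Big)^2+O(|J_j|)\int_{J_j}|\theta-\bar\theta|.$$
Next replace $\bar\psi$ by $\psi$, using that both are at most $1/y_0$, and sum over $j$:
$$K\sum_j\Delta_j\le\frac{(H+\eta)^2}2+O_\eta(1)\int_0^{v(L(x))}\big(|\theta-\bar\theta|+|\psi-\bar\psi|\big)\,ds.$$
The last integral is uniformly bounded. It tends to zero at each $x$, because the mesh tends to zero. Bounded convergence and (13) give
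$$\limsup_{K\to\infty}K\big[\mathbb E_Ph-\mathbb P(T<L(X))\big]\le\tfrac12\,\mathbb E\big[S(H+\eta)^2\big].$$
Letting $\eta$ decrease to zero sufficiently slowly with $K$ proves part (b). $\square$
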